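# Square-Root and Intermediate Regret Rates for Online Expert Selection with Hidden States and Adversarial Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online selection among expert policies in a finite partially observed Markov decision process (POMDP). The transition and observation kernels are fixed and positive. The rewards are chosen by an oblivious adversary and seen through bandit feedback. Each expert is a map from observations to actions. The standard approach holds each expert for a long time and has regret of order $T^{2/3}$. We show that if every two experts agree on at least two observations, then for almost every POMDP the minimax regret is $\sqrt T$, up to logarithms and instance-dependent constants. This rate is attained knowing only the experts, the horizon and the number of states. The condition is sharp when there are at least twice as many states as observations. If the least number of agreements is one, there is an open set of POMDPs on which the minimax exponent is an explicit function of two eigenvalues and takes every value in $(1/2,2/3)$. If it is zero, the exponent is $2/3$ on an open set. Finally, we determine the exponent of almost every two-state POMDP with positively correlated transitions.

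## 1 Introduction

A controller for a complicated system is often assembled from policies that were trained in advance, each for a different situation. At run time it must find out which of these *experts* to follow. Mazumdar, Dong, Rúbies Royo, Tomlin and Sastry [17] cast this task as a multi-armed bandit problem on a POMDP. They identified the main obstacle: the experts share a hidden state, so each one inherits whatever its predecessor left behind. Their remedy is to follow each chosen expert until this influence has faded. They proved a logarithmic bound, counted in bandit iterations, for fixed operating conditions, and left changing conditions open.

We consider conditions that change through the rewards, which may vary arbitrarily in time while the dynamics stay fixed. Long commitments are now costly, since the controller does not see what the other experts would have earned. Balancing this against a constant loss per switch gives regret $T^{2/3}$, and this is optimal in the worst case [3, 9].

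Two questions follow. Does a typical system really charge for switching experts? When it does, is the resulting rate always $T^{2/3}$?

We show that the answers depend on a number that can be read from the experts alone. Let $k$ be the least number of observations on which two experts recommend the same action. For positive kernels, and up to logarithms and instance-dependent constants, Theorem 1 gives the following.

| Agreements | Upper bound | Matching lower bound |
|---|---|---|
| $k\ge2$ | $\sqrt T$ for almost every POMDP, even with unknown dynamics | every POMDP |
| $k=1$ | $T^{\alpha}$ for almost every POMDP, with known dynamics | an open set of POMDPs |
| $k=0$ | $T^{2/3}$ for every POMDP | an open set of POMDPs |

The open sets exist whenever there are at least twice as many states as observations. In the middle row,
$$\alpha=\frac{\log(\lambda_1\lambda_2)}{\log(\lambda_1\lambda_2^2)},$$
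maximized over the pairs of experts with exactly one agreement. Here $\lambda_1>\lambda_2$ are the two largest eigenvalue moduli of the matrix that updates the belief at the agreed observation. Every exponent in $(1/2,2/3)$ occurs, already with two states, two observations and two experts.

The upper bounds rest on choosing the moment of a switch from the observations. The controller cannot wait for a particular hidden state. It can arrange, however, that the hidden state has the same law when it moves from expert $e$ to $e'$ as when it moves from $e'$ to $e$. The two transients then cancel, whatever the rewards are. Two agreed observations generically allow exact cancellation, while one allows approximate cancellation after a long wait.

Long commitments alone cannot achieve this. With two experts whose stationary distributions differ, a controller that sees only rewards and dwells long enough on each expert suffers regret $T^{2/3}$, up to logarithms (Proposition 6).

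### 1.1 Notation

Distributions are row vectors, functions are column vectors, and $\mathbf 1$ is the column of ones. We write $x^+=\max(x,0)$, $x^-=\max(-x,0)$, and $\mathbb I\{\cdot\}$ for an indicator. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide constants and powers of $\log T$. These may depend on the POMDP and the experts, but never on the rewards. The same holds for the threshold in "for large $T$".

## 2 Background

For fixed rewards, Azar, Lazaric and Brunskill [5] bounded the regret against a finite set of policies. Hira, Boone, Ayesta and Verloop [12] recently treated Markovian bandits with hidden states. As in [17], these algorithms switch rarely, which costs little when old reward estimates remain valid.

Even-Dar, Kakade and Mansour [11] studied MDPs with adversarial rewards. Under bandit feedback, Neu, György, Szepesvári and Antos [18] obtained $\tilde O(\sqrt T)$ regret in known, uniformly mixing MDPs whose stationary probabilities are bounded below. Their algorithm observes the state. Without that access, the general tool is the batching method of Arora, Dekel and Tewari [3], which gives $T^{2/3}$. Li et al. [16] obtain this rate for switching among controllers. Dekel, Ding, Koren and Peres [9] proved that a unit switching cost forces it. Arora [2] obtains square-root policy regret in partially observable games by fitting a model of the environment and the opponent. Our rewards follow no model.

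Several finite online problems have been classified by their minimax rates. They include partial monitoring [6], feedback graphs [1], and feedback graphs with switching costs [7]. No exponent between $1/2$ and $2/3$ appears in these classifications. Other exponents are known to arise from infinite outcome spaces [15] or metric action spaces [14]. We obtain a continuum of exponents with all spaces finite and of fixed size. We are not aware of an earlier result of this kind, or of an earlier square-root bound for generic finite POMDPs with adversarial rewards and bandit feedback.

We borrow four tools:

- Our learner is a variant of Exp3 [4], with a stability argument from the analysis of delayed feedback [8]. The possibility that memory is harmless when its effects add up linearly appears in [10].
- Exchanging the futures of two chains is the classical coupling idea.
- Replacing hidden-state quantities by matrices of word probabilities is standard in spectral learning [13].
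- Our lower bounds use the multi-scale random walk of [9].

## 3 Problem Formulation and Analysis

We first state the problem and prove a regret decomposition for a general switching scheme. We then construct the switching rules, prove the lower bounds, and combine the results in Theorem 1.

### 3.1 Problem Statement

The state space $\mathcal S$, observation space $\mathcal Y$ and action space $\mathcal A$ are finite, with $S=|\mathcal S|\ge2$. There is a set $\mathcal E$ of $N\ge2$ experts.

At each time $t=1,\dots,T$, the controller sees an observation $y_t$, chooses an expert, and plays the action $a_t$ that this expert recommends. It then receives the reward $r_t(s_t,y_t,a_t,s_{t+1})\in[0,1]$. It sees this number, but neither the states nor the function $r_t$.

The functions $r_1,\dots,r_T$ are arbitrary and fixed in advance. Noisy rewards are covered by drawing the noise in advance. Our lower bounds on the minimax regret hold even if the controller may play actions that no expert recommends.

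### 3.2 Environment and Expert Assumptions

#### 3.2.1 Assumptions on the environment

The initial state has an arbitrary law, $y_t\sim O(s_t,\cdot)$, and $s_{t+1}\sim P(s_t,a_t,\cdot)$. We assume throughout that all entries of $P$ and $O$ are positive. Such pairs $M=(P,O)$ form an open convex subset $\mathcal M$ of an affine space, and "almost every" refers to Lebesgue measure on it. Define
$$B_{y,a}(s,s')=O(s,y)P(s,a,s').$$
A belief $b$ is updated, after observation $y$ and action $a$, to a multiple of $bB_{y,a}$.

For such a matrix $B$, let $\lambda_1>\lambda_2\ge0$ be the two largest moduli of its eigenvalues. If $|\mathcal Y|\ge2$ then $\lambda_1<1$, and we set
$$\alpha(B)=\frac{\log(\lambda_1\lambda_2)}{\log(\lambda_1\lambda_2^2)}\in\Big[\frac12,\frac23\Big),$$
with $\alpha(B)=1/2$ when $\lambda_2=0$. For $\lambda_2>0$ and $\alpha=\alpha(B)$, direct substitution shows that
$$L=\Big\lceil\frac{\log T}{-\log(\lambda_1\lambda_2^2)}\Big\rceil\quad\text{satisfies}\quad\lambda_1^L=\Theta(T^{1-2\alpha}),\qquad(\lambda_2/\lambda_1)^L=\Theta(T^{3\alpha-2}).\tag{1}$$

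#### 3.2.2 Assumptions on the experts

Expert $e$ is a known map $f_e:\mathcal Y\to\mathcal A$, and these maps are distinct. Two experts *agree* on $y$ if they recommend the same action there. We let $k$ be the least number of agreements over all pairs.

Expert $e$ induces the positive stochastic matrix $P_e=\sum_yB_{y,f_e(y)}$, with stationary distribution $\mu_e$. By positivity there is $\vartheta<1$ such that
$$\|(b-b')P_e\|_1\le\vartheta\|b-b'\|_1\tag{2}$$
for all experts $e$ and distributions $b,b'$.

**Definition 1 (Regret).** Let $\bar R_t^e$ be the mean of $r_t$ when $s_t\sim\mu_e$ and $e$ is followed. The regret is
$$\mathrm{Reg}_T=\max_e\sum_{t=1}^T\bar R_t^e-\mathbb E\sum_{t=1}^Tr_t(s_t,y_t,a_t,s_{t+1}).$$
The minimax regret $\mathrm{Reg}^*_T(M)$ is the infimum, over controllers that know $M$ and $T$, of the supremum over reward sequences.

By (2), the benchmark is within $1/(1-\vartheta)$ of the expected reward from following the best expert from the start.

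### 3.3 The Handover Approach to Choosing Experts

Let $d=\lceil\log^2T\rceil$, and take $T$ large enough that $2\vartheta^d$ and $\exp(-d)$ are at most $T^{-5}$. After $d$ steps under $e$, the law of the state is then within $T^{-5}$ of $\mu_e$, from any start.

**Definition 2 (Handover rule).** A rule from $e$ to $e'$ is a function $\phi_{e,e'}:\mathcal Y^d\to[0,1]$. It gives the probability of switching as a function of the last $d$ observations. Its *exit vector* is
$$z_{e,e'}=\sum_{y_1,\dots,y_d}\phi_{e,e'}(y_1,\dots,y_d)\,\mu_eB_{y_1,f_e(y_1)}\cdots B_{y_d,f_e(y_d)},$$
and its *mass* is $z_{e,e'}\mathbf 1$.

Thus $z_{e,e'}(s)$ is the steady-state probability that the rule fires and leaves the system in state $s$. If the rule reads only the last $n\le d$ observations, the same formula holds with words of length $n$, since $\mu_eP_e=\mu_e$.

Our algorithm has a parameter $K$. It divides time into blocks $0,\dots,J$ of length $\ell=2d(K+1)$, where $J=\lfloor T/\ell\rfloor-1$, and acts arbitrarily in any remaining steps. Block $j$ uses a rule for each ordered pair and a bonus $u_j:\mathcal E\to[0,2]$. The rules and the bonus may depend only on data from blocks up to $j-2$.

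**Algorithm 1 (Exponential weights with handovers).** Set $\eta=\sqrt{\log N/(NJ)}$. Draw $e_0$ from the uniform distribution $p_0$ and follow it during block $0$. For $j=1,\dots,J$:

1. Draw $e_j\sim p_j$, where $p_j(e)\propto\exp\big(-\eta\sum_{i=1}^{j-2}x_i(e)\big)$.
2. Begin the block under $e_{j-1}$. If $e_j\ne e_{j-1}$, try the rule $\phi_{e_{j-1},e_j}$ after $2d,4d,\dots,2dK$ steps. Switch to $e_j$ at the first success, or after the last attempt if all fail.
3. Let $\mathcal L_j$ be one minus the average reward in the block, and set
$$x_j(e)=\mathcal L_j\left(\frac{\mathbb I\{e_{j-1}=e\}}{p_{j-1}(e)}+\frac{\mathbb I\{e_j=e\}}{p_j(e)}\right)+2-u_j(e).$$

Fix the rules of block $j$. Let $c_j(e,e')$ be the mean of $\mathcal L_j$ if the block starts from $\mu_e$, with $e_{j-1}=e$ and $e_j=e'$. Then $g_j(e)=c_j(e,e)$ is the average of $1-\bar R_t^e$ over the block. Define the *defect*
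$$D_j(e,e')=|c_j(e,e')+c_j(e',e)-g_j(e)-g_j(e')|\le2.$$

**Proposition 1 (Cancellation of transients).** Let $\ell\le T$. Suppose that $z=z_{e,e'}$ and $z'=z_{e',e}$ have masses $q,q'\ge d/K$. For every reward sequence,
$$D_j(e,e')\le K^2\|z-z'\|_1+T^{-2}.\tag{3}$$
If $q=q'$, then also
$$D_j(e,e')\le\frac{\|z-z'\|_1}{(1-\vartheta)q\ell}+T^{-2}.\tag{4}$$

*Proof.* Let $V_i^e(s)$ be the expected total loss, where loss is one minus reward, from attempt $i$ to the end of the block when $e$ is followed from state $s$. Put $\Phi_i=V_i^{e'}-V_i^e$. Then $\|\Phi_i\|_\infty\le\ell$, and (2) gives $\max\Phi_i-\min\Phi_i\le2/(1-\vartheta)$.

Let $\zeta_i(s)$ be the probability that the switch from $e$ to $e'$ occurs at attempt $i$ in state $s$. Define $\zeta_i'$ in the same way for the reverse switch. Comparing each run with one that never switches, the Markov property gives
$$\ell c_j(e,e')=\ell g_j(e)+\sum_i\zeta_i\Phi_i,\qquad\ell c_j(e',e)=\ell g_j(e')-\sum_i\zeta_i'\Phi_i.$$
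Hence $\ell D_j(e,e')=|\sum_i(\zeta_i-\zeta_i')\Phi_i|$.

The window read by each attempt starts $d$ steps after the previous attempt. Conditional on the earlier failures, each attempt therefore has an exit vector within $T^{-5}$ of $z$. By induction, the unforced part of $\zeta_i$ is within $iT^{-5}$ of $(1-q)^{i-1}z$. The forced switch has probability at most $(1-q)^K+KT^{-5}\le(K+1)T^{-5}$. The same holds in the reverse direction, so
$$D_j(e,e')\le\frac1\ell\Big|\sum_{i=1}^K\big((1-q)^{i-1}z-(1-q')^{i-1}z'\big)\Phi_i\Big|+T^{-2}.$$
The $i$th vector in the sum has norm at most $i\|z-z'\|_1$, which proves (3). If $q=q'$, then $z-z'$ sums to zero, so $|(z-z')\Phi_i|\le\|z-z'\|_1/(1-\vartheta)$. Summing the geometric series proves (4). ∎

**Proposition 2 (Regret decomposition).** Suppose that $J\ge1$ and $\eta\le1/16$. Suppose also that for each $j$, with probability at least $1-1/T$,
$$D_j(e,e')\le u_j(e)+u_j(e')\quad\text{for all }e\ne e'.\tag{5}$$
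Then, for an absolute constant $C$, Algorithm 1 satisfies
$$\mathrm{Reg}_T\le C\sqrt{N\ell T\log N}+5\ell\,\mathbb E\sum_{j=1}^Ju_j(e_j).$$

*Proof.* Let $\mathcal F_j$ be the history through block $j$, with $\mathcal F_{-1}$ trivial. Given $\mathcal F_{j-2}$, the quantities $p_{j-1},p_j,u_j,c_j$ are fixed, and $e_{j-1},e_j$ are independent.

*Stability.* Put $x_0=0$. We have $p_{j+1}\propto p_j\exp(-\eta x_{j-1})$ with $x_{j-1}\ge0$. We claim that
$$(1-\eta x_{j-1})p_j\le p_{j+1}\le(1+16\eta)p_j\le2p_j.\tag{6}$$
The first inequality holds because the normalizer is at most one. If (6) holds at earlier indices, then $\langle p_j,x_{j-1}\rangle\le4+2+2=8$. The normalizer is then at least $1-8\eta$, which gives the rest of (6). In particular, $\|p_{j+1}-p_j\|_1\le32\eta$.

*Regret in the estimates.* Conditioning on $\mathcal F_{j-2}$ and using (6),
$$\mathbb E\langle p_j,x_j^2\rangle\le3(2N+N+4)\le15N.$$
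Let $e^*$ be the best expert. The standard inequality for exponential weights with nonnegative losses reads
$$\sum_j\big(\langle p_{j+1},x_j\rangle-x_j(e^*)\big)\le\frac{\log N}\eta+\frac\eta2\sum_j\langle p_{j+1},x_j^2\rangle.$$
By (6), we also have $\langle p_j-p_{j+1},x_j\rangle\le\frac\eta2\langle p_j,x_{j-1}^2+x_j^2\rangle$. Combining these bounds,
$$\mathbb E\sum_j\big(\langle p_j,x_j\rangle-x_j(e^*)\big)\le\frac{\log N}\eta+38\eta NJ.\tag{7}$$

*Bias.* Condition on $\mathcal F_{j-2}$ and suppose that (5) holds. Write $\bar g=\langle p_j,g_j\rangle$ and $\bar u=\langle p_j,u_j\rangle$. The last $2d$ steps of block $j-1$ follow $e_{j-1}$, and $e_j$ is conditionally independent of that block. Given also $(e_{j-1},e_j)=(e,e')$, the mean of $\mathcal L_j$ is therefore within $T^{-5}\le\eta$ of $c_j(e,e')$.

It follows that the first term of $x_j(e)$ has conditional mean within $2\eta$ of
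$$\sum_{e'}p_j(e')c_j(e,e')+\sum_{e'}p_{j-1}(e')c_j(e',e).$$
Replacing $p_{j-1}$ by $p_j$ and applying (5), that mean is within $u_j(e)+\bar u+34\eta$ of $g_j(e)+\bar g$. The bonus cancels the error $u_j(e^*)$, and we obtain
$$\mathbb E[\langle p_j,x_j\rangle-x_j(e^*)\mid\mathcal F_{j-2}]\ge\bar g-g_j(e^*)-4\bar u-68\eta.$$
Symmetrizing in $e,e'$ also gives
$$\mathbb E[\mathcal L_j\mid\mathcal F_{j-2}]\le\sum_{e,e'}p_j(e)p_j(e')c_j(e,e')+33\eta\le\bar g+\bar u+33\eta.$$

When (5) fails, these two inequalities hold with an additional absolute constant. Moreover, $\mathbb E\bar u=\mathbb Eu_j(e_j)$. Now sum over $j$, apply (7), multiply by $\ell$, and add $2\ell$ for block $0$ and the remaining steps. ∎

We say that a pair of experts has *handovers of order $\alpha$* if, for large $T$, it has rules in both directions with a common mass $q$ such that
$$q=\Omega(T^{1-2\alpha}),\qquad\|z-z'\|_1/q=\tilde O(T^{3\alpha-2}).$$
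Handovers of order $\alpha$ are also of every larger order.

**Corollary 1.** If every pair has handovers of order $\alpha\in[1/2,2/3]$, then $\mathrm{Reg}_T^*(M)=\tilde O(T^\alpha)$.

*Proof.* Choose $K=\Theta(dT^{2\alpha-1})$ so that all masses are at least $d/K$. Then $\ell=\tilde\Theta(T^{2\alpha-1})$. By (4), condition (5) holds with a constant bonus of size $\tilde O(T^{\alpha-1})$. Both terms in Proposition 2 are $\tilde O(T^\alpha)$. ∎

### 3.4 Handovers from Agreements

#### 3.4.1 Construction of the rules

For each pair that agrees on at least two observations, fix two of them, $y'$ and $y''$. Let $B_1,B_2$ be their matrices under the agreed actions, and let $\pi$ be the left Perron probability vector of $B_1$. Form the $S\times S$ matrices
$$U\text{ with rows }\pi B_2^i,\qquad V\text{ with columns }B_2^i\mathbf 1,\qquad0\le i<S.$$
We call the pair *regular* if $U$ and $V$ are invertible.

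**Proposition 3 (Handover rules).**

1. Every pair has handovers of order $2/3$.
2. A pair that agrees on an observation with matrix $B$ has handovers of order $\alpha(B)$.
3. A regular pair has handovers of order $1/2$.
4. A pair with at least two agreements is regular for all $M$ outside a closed null subset of $\mathcal M$.

*Proof.* For part 1, let both rules fire with probability one.

For part 2, let both rules fire only when the last $L$ observations all equal the agreed one, with $L$ as in (1). The exit vectors are multiples of $\mu_eB^L$ and $\mu_{e'}B^L$. Scale down the heavier one so that their masses are equal. The common mass is $\Theta(\lambda_1^L)$. By the Perron–Frobenius theorem and the Jordan form, both normalized vectors are within $O(L^S(\lambda_2/\lambda_1)^L)$ of the left Perron vector of $B$. Now apply (1). If $\lambda_2=0$, take $L=S$, and the two vectors coincide.

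For part 3, consider the words $(y')^n(y'')^i$ for $0\le i<S$. A history ends with at most one of them. A rule supported on these words is thus a row vector $\phi\in[0,1]^S$. Its exit vector under $e$ is $\phi X_e$, where $X_e$ has rows $\mu_eB_1^nB_2^i$. Let $v>0$ be the right Perron vector of $B_1$ with $\pi v=1$. Then
$$\lambda_1(B_1)^{-n}X_e\longrightarrow(\mu_ev)U\qquad(n\to\infty).\tag{8}$$
Define
$$\phi_{e,e'}=c\mathbf 1^\top,\qquad\phi_{e',e}=c\mathbf 1^\top X_eX_{e'}^{-1}.\tag{9}$$
By (8), $X_eX_{e'}^{-1}$ tends to a positive multiple of the identity. For all large $n$ and small $c>0$, both vectors in (9) therefore lie in $[0,1]^S$. Their exit vectors are exactly equal. With $n$ and $c$ fixed, the common mass is a positive constant.

For part 4, both $\det U$ and $\det V$ are real analytic on the connected set $\mathcal M$, since a Perron eigenvalue is simple. It suffices to find one point where neither vanishes. The experts are distinct, so $|\mathcal Y|\ge3$. We can therefore make $O(\cdot,y')$ constant and the entries of $O(\cdot,y'')$ distinct. Give every action the transition matrix $(1-\epsilon)I+\epsilon\mathbf 1\mathbf 1^\top/S$. Then $\pi$ is uniform. As $\epsilon\to0$, the matrices $SU$ and $V$ tend to invertible Vandermonde matrices. ∎

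#### 3.4.2 A regret bound for unknown dynamics

The rules (9) appear to require the hidden dynamics. However, the matrix $G_e=X_eV$ has entries
$$G_e(i,i')=\mu_eB_1^nB_2^{i+i'}\mathbf 1.$$
This is the steady-state probability of the word $(y')^n(y'')^{i+i'}$ under $e$. Since $X_eX_{e'}^{-1}=G_eG_{e'}^{-1}$, the rules can be estimated by counting words.

**Proposition 4 (Square-root regret with unknown dynamics).** Let $k\ge2$. There is a controller that knows only the experts, $S$ and $T$, with the following property. If every pair is regular in $M$, then for all $T\ge T_0(M,\mathcal E)$ and all reward sequences,
$$\mathrm{Reg}_T\le C\sqrt{NT}\log^{13}T,$$
where $C$ is an absolute constant.

*Proof.* Run Algorithm 1 with $K=d^2$, $n=\lceil\sqrt{\log\log T}\rceil$ and $c=1/\log T$. For large $T$, we have $n+2S\le d$. By (8), the ideal rules (9) are then valid, their mass is $(\log T)^{-1-o(1)}\ge2/d$, and $\|G_e^{-1}\|=(\log T)^{o(1)}$.

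At block $j$, let $m_e$ count the blocks $i\le j-2$ with $e_i=e$. For each pair, estimate each entry of $G_e$ by the fraction of these blocks that end with the corresponding word. Use zero if $m_e=0$. Fix an order within each pair and use the rules
$$c\mathbf 1^\top\quad\text{and}\quad c\mathbf 1^\top\hat G_e\hat G_{e'}^{-1}.$$
Clip the second rule to $[0,1]^S$, and set it to zero if the inverse does not exist. Put
$$\gamma_e=\frac d{\sqrt{1+m_e}},\qquad u_j(e)=\min\{2,\,2d^4\gamma_e\}.$$

Block $i$ ends with $2d$ steps under $e_i$. Given the history before those steps, each word indicator has mean within $T^{-5}$ of its steady-state value. Apply Azuma's inequality to the successive samples of each expert, and take a union bound over words, experts and sample counts. With probability at least $1-1/T$, every entry of every $\hat G_e$ has error at most $\gamma_e$ in every block.

We verify (5) on this event. It is immediate if either bonus equals $2$. Otherwise $\gamma_e,\gamma_{e'}<d^{-4}$, so $\hat G_{e'}$ is invertible with $\|\hat G_{e'}^{-1}\|\le2\|G_{e'}^{-1}\|$. The identity $\hat G^{-1}-G^{-1}=\hat G^{-1}(G-\hat G)G^{-1}$ then bounds the $\ell_1$ error in the second rule by
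$$c(\log T)^{o(1)}(\gamma_e+\gamma_{e'})\le\gamma_e+\gamma_{e'}.$$
Clipping does not increase this error. The two exit vectors thus differ by at most $\gamma_e+\gamma_{e'}$, and both masses are at least $1/d=d/K$. Inequality (3) gives (5).

When $e$ is drawn for the $i$th time, $1+m_e\ge i/2$. By the Cauchy–Schwarz inequality, $\sum_ju_j(e_j)=O(d^5\sqrt{NJ})$. Since $\ell=O(d^3)$, Proposition 2 gives regret $O(d^{13/2}\sqrt{NT})$ for large $T$. ∎

### 3.5 Lower Bounds

Exact cancellation can fail when two experts push the belief to opposite sides of a hyperplane. We show that the adversary can then charge for switching, and that the waiting time $L$ of Proposition 3 gives the right rate.

Consider experts $e_+,e_-$ that agree on at most one observation, and let $\mathcal D$ be the set on which they disagree. For $y\in\mathcal D$ and $\xi=\pm1$, write $f_\xi=f_{e_\xi}$ and $B_{y,\xi}=B_{y,f_\xi(y)}$. If they agree on $y_0$, let $B$ be its matrix and put $\lambda=\lambda_2(B)$. Otherwise put $B=0$ and $\lambda=0$. Let $\mathcal B$ be the convex hull of the rows $P(s,a,\cdot)$.

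**Definition 3 (Separated pair).** The pair is *separated* if there are $w\in\mathbb R^{\mathcal S}$ and numbers $c_y>0$ such that $Bw=\lambda w$, $\lambda+\sum_{y\in\mathcal D}c_y\le1$, and
$$\xi\,bB_{y,\xi}w+c_y(\xi\,bw)^->0\qquad\text{for all }b\in\mathcal B,\ y\in\mathcal D,\ \xi=\pm1.\tag{10}$$
If the pair agrees on an observation, we also require $\lambda>0$.

In particular, (10) holds if $bB_{y,+}w>0>bB_{y,-}w$ for all $y\in\mathcal D$ and all transition rows $b$.

We use the following form of the information bound in [9]. Let $h=\lfloor\log_2T\rfloor+1$ and $\sigma=h^{-2}$. Let $\rho(t)$ be $t$ minus the largest power of two dividing $t$. Set $Z_0=0$, and obtain $Z_t$ from $Z_{\rho(t)}$ by adding an independent $\mathcal N(0,\sigma^2)$ variable. Let $\chi$ be an independent uniform sign.

**Lemma 1 (after [9]).** Fix $Q_0\ge1$ and $\varepsilon=\sigma/(16\sqrt{hQ_0})$. Suppose a randomized procedure adaptively chooses signs $\bar\xi_t$ and is told $Z_t+\varepsilon\chi\bar\xi_t$, for $t=1,\dots,T$. If it changes sign at most $Q_0$ times in expectation, then any guess it makes of $\chi$ is wrong with probability at least $1/4$. Also, $\Pr(\max_t|Z_t|>1/2)\le1/T$ for large $T$.

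Appendix A contains the proof.

**Proposition 5 (Lower bound for a separated pair).** Suppose that $\mathcal E$ contains a separated pair. If the pair agrees nowhere, then $\mathrm{Reg}^*_T(M)=\tilde\Omega(T^{2/3})$. If it agrees on one observation with matrix $B$, then $\mathrm{Reg}_T^*(M)=\tilde\Omega(T^{\alpha(B)})$.

*Proof.* Increase the $c_y$ so that $\lambda+\sum_yc_y=1$. Call $(y,a)$ *neutral* if $y=y_0$ and $a$ is the agreed action. Say that it has *side* $\xi$ if $y\in\mathcal D$ and $a=f_\xi(y)$. Call it *stray* otherwise.

*The rewards.* Fix $y^*\in\mathcal D$. The value of $Q_0$ is given below and depends only on $M$, the pair and $T$. Let $H_t(\xi)$ be $Z_t+\varepsilon\chi\xi$ clipped to $[-1,1]$. Define
$$m_t(s,y,a)=\begin{cases}0&\text{if neutral},\\[2pt]\dfrac{\xi c_yw(s)+\mathbb I\{y=y^*\}H_t(\xi)}{O(s,y)}-\xi\sum_{s'}P(s,a,s')w(s')&\text{if of side }\xi,\\[6pt]-\Lambda&\text{if stray},\end{cases}$$
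where $\Lambda=(\|w\|_\infty+2)/\min O$. Given $(Z,\chi)$, draw all values $r_t(s,y,a)$ in advance as independent Bernoulli variables with means $\frac12+\nu m_t(s,y,a)$. Here $\nu>0$ is a small constant. This adversary is oblivious.

Since $\sum_{y\in\mathcal D}B_{y,\xi}=P_{e_\xi}-B$ and $Bw=\lambda w$, the terms containing $w$ have mean zero in the steady state of $e_\xi$. That expert's mean reward at time $t$ is therefore $\frac12+\nu H_t(\xi)$.

The rewards carry some information about the state, which we must account for. Let $b_t$ be the law of $s_t$ given $(Z,\chi)$, the controller's randomness, and all earlier observations and rewards. Then $b_t\in\mathcal B$ for $t\ge2$. A neutral step updates the belief by $B$. A step of side $\xi$ with reward $r\in\{0,1\}$ updates it by
$$B^r=\operatorname{diag}\big(\tfrac12+(2r-1)\nu\,m_t(\cdot,y,a)\big)B_{y,\xi}.$$
By compactness, the left side of (10) is at least $2\delta$ for some $\delta\in(0,1]$. Since $m_t$ is uniformly bounded, we can fix $\nu$, independently of $T$, so that
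$$2\xi\,bB^rw\ge\delta-x,\qquad\text{where }x=c_y(\xi\,bw)^-.\tag{11}$$

*A potential.* Fix $t\ge2$ and the information that defines $b=b_t$. The controller has a planned action for each possible observation. Let $\xi_t^*$ be the side planned for $y^*$, or $+1$ if that action is stray. The term of $m_t$ containing $H_t$ has conditional mean $H_t(\xi_t^*)$. In the stray case its mean is $0\le H_t(\xi_t^*)+1$.

Now take the conditional mean of the rest of $m_t$, plus $|b_{t+1}w|-|bw|$. Split it over observations, using $|bw|=\lambda|bw|+\sum_yc_y|bw|$.

- A neutral plan contributes $|bBw|-\lambda|bw|=0$.
- A stray plan contributes at most $-\Lambda\min O+\|w\|_\infty=-2$.
- By (11), a plan of side $\xi$ contributes
$$\xi(c_ybw-bB_{y,\xi}w)+\sum_r|bB^rw|-c_y|bw|=-2x+2\sum_r(\xi\,bB^rw)^-\le-2\min(x,\delta).$$

Define the *charge* $\kappa_t$ of the step that actually occurs to be $0$, $1$ or $\min(x,\delta)$ in these three cases. Sum over $t$, so that the potential $|b_tw|$ telescopes, and compare with expert $e_\chi$. Averaging over the adversary's randomness gives
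$$\frac{\mathbb E\,\mathrm{Reg}_T}\nu\ge\mathbb E\sum_t\big(H_t(\chi)-H_t(\xi_t^*)\big)+\mathbb E\sum_{t\ge2}\kappa_t-O(1).\tag{12}$$
Both sums have nonnegative terms.

*Few switches.* List the steps that have a side, and let $Q$ be the number of changes of side in this list. Let $\bar\xi_t$ be the latest side up to time $t$, or $+1$ if there is none. The whole interaction, including the hidden states and the Bernoulli rewards, can be simulated from the answers $Z_t+\varepsilon\chi\bar\xi_t$. The sequence $\bar\xi_t$ changes sign at most $Q+1$ times.

If $\mathbb EQ+1\le Q_0$, Lemma 1 gives $\Pr(\xi_t^*\ne\chi)\ge1/4$ for every $t$. Unless clipping occurs, each such error adds $2\varepsilon$ to the first sum in (12). Hence
$$\mathbb E\,\mathrm{Reg}_T\ge\nu\varepsilon T/2-O(1).\tag{13}$$

*Many switches.* Suppose first that the pair agrees on $y_0$. Let $\alpha=\alpha(B)$ and take $L$ from (1). Choose $C_0$ with $bB^i\mathbf 1\le C_0\lambda_1^i$ for all distributions $b$ and all $i\ge0$.

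Consider consecutive steps $t'<t$ of the list, with sides $\xi$ and $-\xi$. We discard the at most one such switch with $t'=1$. There are three cases.

1. A stray step lies between $t'$ and $t$. It has charge $1$.
2. At least $L$ steps lie between them, all neutral. The expected number of such switches is at most $C_0T\lambda_1^L$.
3. Exactly $i<L$ steps lie between them, all neutral. If $x\ge\delta/2$ at time $t'$, then $\kappa_{t'}\ge\delta/2$. Otherwise (11) gives $\xi\,b_{t'+1}w\ge\delta/4$, and so
$$\xi\,b_tw=\frac{\lambda_2^i\,\xi\,b_{t'+1}w}{b_{t'+1}B^i\mathbf 1}\ge\frac\delta{4C_0}\Big(\frac{\lambda_2}{\lambda_1}\Big)^L.$$
The side at time $t$ is $-\xi$, so $\kappa_t=\Omega((\lambda_2/\lambda_1)^L)$.

Each step is charged for at most two switches. Set $Q_0=2C_0T\lambda_1^L+4=\Theta(T^{2-2\alpha})$. If $\mathbb EQ+1>Q_0$, then cases 1 and 3 occur at least $Q_0/2$ times in expectation. By (1), the second sum in (12) is then $\Omega(T^\alpha)$. Otherwise (13) gives $\tilde\Omega(T/\sqrt{Q_0})=\tilde\Omega(T^\alpha)$.

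If the pair agrees nowhere, there are no neutral steps. Cases 1 and 3, with $i=0$, give a constant charge per switch. The choice $Q_0=T^{2/3}$ then gives $\tilde\Omega(T^{2/3})$ in both alternatives.

Finally, some realization of the rewards has at least the average regret. ∎

A simpler version of this argument covers controllers that, like the upper confidence bound algorithm of [17], see only rewards and dwell on each expert. It needs no restriction on agreements. The proof is in Appendix B.

**Proposition 6 (Dwelling is not enough).** Suppose there are exactly two experts and their stationary distributions differ. There is a constant $\tau$, depending on $M$ and the experts, with the following property. Every controller that chooses experts from past rewards and its own randomness alone, and keeps each choice for at least $\tau$ steps, has worst-case regret $\tilde\Omega(T^{2/3})$.

### 3.6 The Three Regimes

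When $k=1$, let $\alpha(M)$ be the largest value of $\alpha(B_{y,a})$ over those $(y,a)$ that form the only agreement of some pair.

**Theorem 1.** Fix finite spaces with $S\ge2$, and at least two distinct experts $f_e:\mathcal Y\to\mathcal A$. Consider positive kernels $M\in\mathcal M$ and oblivious adversarial rewards.

**(a)** If $k\ge2$, then $\mathrm{Reg}_T^*(M)=\tilde\Theta(\sqrt T)$ outside a closed null subset of $\mathcal M$. The upper bound is attained by a controller that knows only the experts, $S$ and $T$.

**(b)** If $k=1$, then $\mathrm{Reg}_T^*(M)=\tilde O(T^{\alpha(M)})$ for almost every $M$. If also $S\ge2|\mathcal Y|$, there is an open set on which $\mathrm{Reg}_T^*(M)=\tilde\Theta(T^{\alpha(M)})$ and on which $\alpha(M)$ takes every value in $(1/2,2/3)$.

**(c)** If $k=0$, then $\mathrm{Reg}_T^*(M)=\tilde O(T^{2/3})$ for every $M$. If also $S\ge2|\mathcal Y|$, then $\mathrm{Reg}_T^*(M)=\tilde\Theta(T^{2/3})$ on a nonempty open set.

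In particular, for $S\ge2|\mathcal Y|$, almost every POMDP admits $\tilde O(\sqrt T)$ regret if and only if $k\ge2$.

*Proof.* The upper bounds follow from Corollary 1 and Propositions 3 and 4.

For the lower bound in (a), choose $e,e',y^*$ with $f_e(y^*)\ne f_{e'}(y^*)$. Let the rewards of $(y^*,f_e(y^*))$ be independent fair bits, and let all other rewards be $1/2$. Every controller earns $T/2$ on average, and $e'$ earns exactly $T/2$. The benchmark of $e$ is $T/2$ plus a fixed positive multiple of a simple random walk. The expected regret is thus $\Omega(\sqrt T)$.

For (b) and (c), take a pair $e_\pm$ with exactly $k$ agreements. In (b), call the agreement $(y_0,a_0)$. We build a model in the closure of $\mathcal M$ and then perturb it.

Label the states by a surjection $s\mapsto(\hat y(s),\omega(s))$ onto $\mathcal Y\times\{\pm1\}$. State $s$ emits $\hat y(s)$. After action $a$, the next $\hat y$ is uniform, and the next $\omega$ is independent of it, with mean
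$$\begin{cases}\beta\,\omega(s)&\text{if }(\hat y(s),a)=(y_0,a_0),\\ \xi&\text{if }\hat y(s)\in\mathcal D\text{ and }a=f_\xi(\hat y(s)),\\0&\text{otherwise.}\end{cases}$$
Here $\beta\in(0,1)$ is a parameter. The next state is uniform among those with the chosen label.

In (c), take $w=\omega$. Then $\xi\,bB_{y,\xi}w=1/|\mathcal Y|$ for all transition rows $b$ and all $y\in\mathcal D$. These finitely many quantities stay positive nearby. The pair is therefore separated on an open subset of $\mathcal M$, and Proposition 5 applies.

In (b), the matrix $B=B_{y_0,a_0}$ has rank two, with nonzero eigenvalues $1/|\mathcal Y|$ and $\beta/|\mathcal Y|$. The second has eigenvector $w=\omega\,\mathbb I\{\hat y=y_0\}$, and $\xi\,bB_{y,\xi}w=|\mathcal Y|^{-2}$ for all transition rows $b$ and all $y\in\mathcal D$. Nearby, this eigenvalue remains simple, positive and second in modulus, and its eigenvector varies continuously. So the pair is separated at all nearby points of $\mathcal M$.

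Every other matrix $B_{y,a}$ of the unperturbed model has rank one and leading eigenvalue $1/|\mathcal Y|$. Its exponent nearby is therefore close to $1/2$, and below $\alpha(B)$. Thus $\alpha(M)=\alpha(B)$, and by Proposition 3(2) every pair has handovers of this order. Corollary 1 and Proposition 5 give matching bounds.

Take the union of these neighborhoods over $\beta$. The unperturbed exponent runs through $(1/2,2/3)$ as $\beta$ runs through $(0,1)$. Given a target value, choose a compact interval of $\beta$ whose endpoint exponents lie on either side of it. Mix the kernels with a small enough multiple of the uniform kernels. The resulting path lies in our open set, and it attains the target by continuity. ∎

### 3.7 Comments

Proposition 3(2) needs no genericity. Whenever $k\ge1$, every positive POMDP therefore has regret $\tilde O(T^\alpha)$ for some $\alpha<2/3$.

Our bounds describe the growth in $T$ for a fixed system, and they are not uniform over systems. The words in (9) can be exponentially rare in their length, and $U$ and $V$ can be badly conditioned. The threshold $T_0$ in Proposition 4 can be very large, since slowly growing functions of $T$ are used there to dominate unknown constants.

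Proposition 5 uses rewards that depend on the hidden state as well as on the observation and the action. We do not claim it for more restricted adversaries.

## 4 Systems with Two Hidden States

For $k\le1$, Theorem 1 identifies the rate only on an open set. With two states and positively correlated transitions, we can identify it almost everywhere.

### 4.1 The Exact Exponent

Let $\mathcal S=\{1,2\}$, and identify a belief with its first coordinate. Let $\pi_{y,a}\in(0,1)$ be the fixed point of the belief update by $B_{y,a}$. Assign to each expert the interval
$$I_e=\Big[\min_y\pi_{y,f_e(y)},\ \max_y\pi_{y,f_e(y)}\Big].$$

We assume that the numbers $\pi_{y,a}$ are distinct. This excludes only a null set, since each difference between them is a nonzero analytic function of $M$. If two of the intervals meet in a single point, that point is then $\pi_{y_0,a_0}$, where $(y_0,a_0)$ is the only agreement of the two experts.

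**Theorem 2.** Let $S=2$ and $M\in\mathcal M$. Suppose that $P(1,a,1)>P(2,a,1)$ for every action, and that the $\pi_{y,a}$ are distinct. Define
$$\alpha_{e,e'}=\begin{cases}1/2&\text{if }I_e\cap I_{e'}\text{ has nonempty interior},\\ \alpha(B_{y_0,a_0})&\text{if }I_e\cap I_{e'}=\{\pi_{y_0,a_0}\},\\2/3&\text{if }I_e\cap I_{e'}=\emptyset.\end{cases}$$
Then $\mathrm{Reg}_T^*(M)=\tilde\Theta(T^\alpha)$ with $\alpha=\max_{e\ne e'}\alpha_{e,e'}$.

*Proof.* For the upper bound, suppose that $\theta$ is interior to both intervals. Repeating the observation of an endpoint of $I_e$ drives the belief to that endpoint. For a fixed large $n$, the two words consisting of $n$ such repetitions therefore give beliefs on either side of $\theta$. Some rule supported on these words has an exit vector proportional to $(\theta,1-\theta)$. The same holds for $e'$, and scaling gives equal exit vectors of constant mass. Proposition 3 covers the other two cases, and Corollary 1 applies.

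The $\sqrt T$ lower bound in the proof of Theorem 1 holds for every $M$. It remains to show that the pair is separated in the last two cases. Name the experts and choose $\theta$ so that $I_{e_-}\le\theta\le I_{e_+}$, strictly if the intervals are disjoint. For $y\in\mathcal D$, the fixed points of the two experts lie strictly on their respective sides of $\theta$. Set
$$w=(1-\theta,-\theta)^\top,\qquad c_y=\min_sO(s,y).$$

If the intervals touch, $w$ is annihilated by the left Perron vector of $B$. Since $\det B>0$, it follows that $Bw=\lambda_2w$ with $\lambda_2>0$. The two coordinates of this equation give $\lambda_2<O(s,y_0)$ for $s=1,2$. In both cases, then,
$$\lambda+\sum_{y\in\mathcal D}c_y\le\sum_{y\in\mathcal Y}\min_sO(s,y)\le1.$$

We check (10) for $\xi=+1$, the other sign being symmetric. Fix $y\in\mathcal D$, put $a=f_+(y)$, and consider the affine function $F(p)=(p,1-p)B_{y,a}w$. The belief update is increasing and has its unique fixed point above $\theta$. It therefore maps $[\theta,1]$ strictly above $\theta$, so $F>0$ on that interval.

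Positivity of $P$ gives $F(0)>-\theta O(2,y)$ and $F(1)<(1-\theta)O(1,y)$. Together with $\theta F(1)+(1-\theta)F(0)=F(\theta)>0$, the latter also gives $F(0)>-\theta O(1,y)$. Hence $F(p)+c_y(\theta-p)$ is positive at $p=0$ and at $p=\theta$, and so on all of $[0,\theta]$. This proves (10), and Proposition 5 applies. ∎

### 4.2 An Example

A machine reports *quiet* or *alarm*, each with probability $1/2$ in either state. Both experts take action $0$ when it is quiet. On an alarm, one takes action $+$ and the other takes action $-$. The transition matrices are
$$P_0=\frac12\begin{pmatrix}1+\beta&1-\beta\\1-\beta&1+\beta\end{pmatrix},\qquad P_+=\begin{pmatrix}0.8&0.2\\0.6&0.4\end{pmatrix},\qquad P_-=\begin{pmatrix}0.4&0.6\\0.2&0.8\end{pmatrix},$$
where $\beta=2^{-\gamma}$ and $\gamma>0$.

The agreed matrix $P_0/2$ has eigenvalues $1/2$ and $\beta/2$, and $w=(1,-1)^\top$ shows that the pair is separated. Corollary 1 and Propositions 3 and 5 give
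$$\mathrm{Reg}_T^*=\tilde\Theta\big(T^{(2+\gamma)/(3+2\gamma)}\big).$$
Every exponent in $(1/2,2/3)$ arises in this way. For instance, $\beta=1/2$ gives $T^{3/5}$.

Now split *quiet* into two reports. Give them probabilities $\frac14+\epsilon$ and $\frac14-\epsilon$ in state 1, and the reverse in state 2, where $0<\epsilon<\frac14$. Both experts ignore the distinction. The two new fixed points lie on either side of $1/2$, so the experts' intervals overlap. The first paragraph of the proof of Theorem 2 now gives regret $\tilde O(\sqrt T)$. An arbitrarily weak signal, which neither expert uses, lowers the exponent because it helps the controller time its switches.

## 5 Conclusion

A shared hidden state need not make switching between experts costly. For fixed positive dynamics and oblivious adversarial rewards, two agreements between every pair of experts give square-root regret on almost every POMDP, even when the dynamics are unknown. With fewer agreements and enough states, switching is costly on open sets of systems. With exactly one agreement, the minimax exponent varies continuously between $1/2$ and $2/3$.

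We have not determined the rate of every individual POMDP. In particular, for more than two states and $k\le1$, there remain systems that our upper and lower bounds do not settle. We also leave open whether the intermediate rates can be attained with unknown dynamics, and how much of the cancellation survives when the dynamics change along with the rewards.

## Appendix A: Proof of Lemma 1

Let $A_t$ be the answer at time $t$, and put $A_0=\bar\xi_0=0$. Condition on $\chi$, the procedure's randomness and the earlier answers. Then $A_t$ is Gaussian with variance $\sigma^2$ and mean
$$A_{\rho(t)}+\varepsilon\chi(\bar\xi_t-\bar\xi_{\rho(t)}).$$
Step $t$ therefore contributes at most $8\varepsilon^2/\sigma^2$ to the relative entropy between the cases $\chi=+1$ and $\chi=-1$. It contributes nothing unless $(\rho(t),t]$ contains time $1$ or a time at which the sign changes.

The intervals $(\rho(t),t]$ of a given length are disjoint, so each time lies in at most $h$ of them. Given $\chi=+1$, the expected number of sign changes is at most $2Q_0$. By the chain rule, the relative entropy is at most
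$$8\varepsilon^2\sigma^{-2}h(2Q_0+1)\le1/8.$$
Pinsker's inequality bounds the total variation distance by $1/4$, so every guess errs with probability at least $3/8$.

Each $Z_t$ is a sum of at most $h$ increments, so its variance is at most $h^{-3}$. Thus $\Pr(\max_t|Z_t|>1/2)\le2T\exp(-h^3/8)\le1/T$ for large $T$. ∎

## Appendix B: Proof of Proposition 6

Call the experts $e_\pm$, and choose $y^*$ on which they disagree. Their stationary distributions are distinct and hence linearly independent, so there is $w$ with $\mu_{e_\xi}w=\xi$ for $\xi=\pm1$. Define $H_t$ as in Proposition 5, with $Q_0=T^{2/3}$. Use Bernoulli rewards with means $\frac12+\nu m_t$, where
$$m_t(s,y^*,f_\xi(y^*))=\frac{\xi\,(w-P_{e_\xi}w)(s)+H_t(\xi)}{O(s,y^*)}$$
and $m_t=0$ elsewhere. The steady-state reward of $e_\xi$ has mean $\frac12+\nu H_t(\xi)$.

Let $\xi_t$ index the expert followed at time $t$, and let $Q$ count its changes. Let $b_t$ be the law of $s_t$ given $(Z,\chi)$, the controller's randomness and the earlier rewards. The conditional mean of $b_{t+1}$ is $b_tP_{e_{\xi_t}}$, and Bayes' rule gives $\|b_{t+1}-b_tP_{e_{\xi_t}}\|_1=O(\nu)$.

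By (2), after $\tau$ steps under $e_\xi$ the belief is within $2\vartheta^\tau+O(\nu)$ of $\mu_{e_\xi}$. Choose $\tau$ large and $\nu$ small, so that $\xi_{t-1}b_tw\ge1/2$ whenever a switch occurs at time $t$. Summation by parts gives
$$\mathbb E\sum_t\xi_t(b_t-b_{t+1})w=O(1)+\mathbb E\sum_{t\ge2}(\xi_t-\xi_{t-1})b_tw\le O(1)-\mathbb EQ.$$
Comparing with $e_\chi$, we obtain
$$\frac{\mathbb E\,\mathrm{Reg}_T}\nu\ge\mathbb E\sum_t\big(H_t(\chi)-H_t(\xi_t)\big)+\mathbb EQ-O(1).$$
If $\mathbb EQ>Q_0$, the second term proves the claim. Otherwise Lemma 1 shows that the first is at least $\varepsilon T/2-O(1)=\tilde\Omega(T^{2/3})$. ∎
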